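# The cost of learning one Hamiltonian coefficient without short-time control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Hamiltonians can be learned at the Heisenberg limit even if every query to the dynamics must last at least a time $T$. We ask what a *single* Pauli coefficient costs in this model when the other terms are too numerous to learn. For arbitrary Hamiltonians of norm at most one, and for every $T>0$, we show that the optimal total evolution time is
$$
\widetilde\Theta\Big((1+T)\min_{0<\theta\le\pi/2}\big(e^{T\cot\theta}/\varepsilon\big)^{\pi/(\pi-\theta)}\Big),
$$
where $\varepsilon$ is the accuracy and the tilde hides powers of $\ln(1/\varepsilon)$. For fixed $T$ this is $\widetilde\Theta\big(\varepsilon^{-1}e^{2\sqrt{(T/\pi)\ln(1/\varepsilon)}}\big)$. Thus every fixed minimum time rules out the Heisenberg limit, even up to logarithms, but the loss is subpolynomial. The loss becomes polynomial when $T$ is proportional to $\ln(1/\varepsilon)$, and the standard quantum limit is reached at $T=(2/\pi)\ln(1/\varepsilon)$.

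## I. Introduction

An unknown Hamiltonian $H=\sum_P\alpha_PP$ can be probed by running $e^{-iHt}$ for chosen durations, with known operations in between. Estimating a coefficient to accuracy $\varepsilon$ always takes total evolution time $\Omega(1/\varepsilon)$, the Heisenberg limit. Independent repetitions of a fixed experiment give $1/\varepsilon^2$, the standard quantum limit.

Motivated by finite control bandwidth, Shin, Lee and Oh [1] studied learners whose queries all last at least a time $T$. They showed that an $m$-sparse Hamiltonian with $\|H\|\le1$ can still be learned in total time $\widetilde{\mathcal O}(4^mT^3/\varepsilon)$. Their algorithm learns every term and cancels what it has learned.

Often only one coupling is of interest. Arbitrarily fast pulses can average the other terms away, and then one coefficient costs $\mathcal O(1/\varepsilon)$ however complicated $H$ is [2, 3]. Shin and Tong [4] obtained $\widetilde{\mathcal O}(1/\varepsilon)$ for this task with time steps as long as $1/\mathrm{polylog}(1/\varepsilon)$. So one approach needs few unwanted terms, and the other needs steps that shrink with $\varepsilon$. We ask what happens when neither is available:

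> *What does one coefficient cost when the rest of the Hamiltonian can be neither learned nor rapidly averaged away?*

**Our contribution and technical overview.** We determine this cost for every $T$, up to powers of $\ln(1/\varepsilon)$. The lower bound shows that the shrinking steps of [4] are necessary. It also raises the bound $\Omega(T/\varepsilon)$ recorded in [1], up to $\widetilde\Omega(T/\varepsilon^2)$ for large $T$. The upper bound achieves $\varepsilon^{-1-o(1)}$ for all $T=o(\ln(1/\varepsilon))$, with no sparsity or locality assumption.

The algorithm splits the energy as $E\approx h(E)+f(E)$. Here $h$ is a combination of allowed forward evolutions with large coefficients, and $f$ is a small remainder that can be sampled directly. Amplitude estimation cannot be applied to $h$, since it needs inverse queries. However, $h$ is almost real on the spectrum. We use this to build two forward-only circuits whose outputs nearly coincide, apart from a phase proportional to the expectation of $h$. That phase can be accumulated on one qubit.

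The lower bound compares two ensembles of random diagonal Hamiltonians. The state of a forward-only protocol is analytic in each energy, and a complex energy acts as an absorber that the protocol cannot search for efficiently. A contour shift turns this into a bound on the information gained per query. The hard ensembles are built from a Coulomb wave function, whose tunnelling exponent matches the cost of the algorithm.

## II. Problem setup and main results

**Hamiltonian model.** $H$ is any traceless $n$-qubit Hamiltonian with operator norm $\|H\|\le1$. For a Pauli operator $P\ne I$, let $\alpha_P=2^{-n}\operatorname{Tr}(PH)$.

**Access model.** As in [1], the learner may apply $e^{-iHt}$ for any classically chosen $t\ge T$. Ancillas, known operations and adaptive measurements are free. Inverse and controlled queries are not provided.

**Complexity measure.** The total evolution time $t_{\rm tot}$ is the sum of the query durations, in the worst case over inputs and outcomes.

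**Problem 1.** Given $P$, $T$ and $\varepsilon$, estimate $\alpha_P$ within $\varepsilon$, with probability at least $2/3$.

**Definitions.** Throughout, $\varepsilon$ is below a small absolute constant. Put
$$
L=\ln\frac1\varepsilon,\qquad \Lambda=\min_{0<\theta\le\pi/2}\frac{L+T\cot\theta}{1-\theta/\pi}.\tag{1}
$$
We write $X\lesssim Y$ if $X\le L^CY$ for an absolute constant $C$. Tildes hide the same factors. In the proofs we replace $H$ by $-H$, so that a query is $e^{iHt}$.

**Main results.**

**Theorem 1 (Upper bound).** *For every $T>0$ and every $n$, Problem 1 can be solved with $t_{\rm tot}\lesssim(1+T)e^\Lambda$.*

**Theorem 2 (Lower bound).** *Let $T>0$ and $2^n\ge200/\varepsilon^2$. For every $P\ne I$, every protocol for Problem 1 has $t_{\rm tot}\gtrsim(1+T)e^\Lambda$. This holds even if $H$ is promised to consist of $\mathcal O(\varepsilon^{-2})$ commuting Pauli terms.*

Let $t^\star$ denote the optimal total time, in the worst case over $n$. Evaluating $\Lambda$ (Lemma 6) gives three regimes.

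**Corollary 1.**

1. *For fixed $T>0$, $t^\star=\widetilde\Theta\big(\varepsilon^{-1}e^{2\sqrt{TL/\pi}}\big)$. More generally, $t^\star=\widetilde{\mathcal O}(1/\varepsilon)$ if and only if $T=\mathcal O((\ln L)^2/L)$, and $t^\star=\varepsilon^{-1-o(1)}$ if and only if $T=o(L)$.*
2. *For $T=\lambda L$ with fixed $0<\lambda<2/\pi$, $t^\star=\widetilde\Theta(\varepsilon^{-\gamma})$, where $\gamma=\min_\theta\frac{1+\lambda\cot\theta}{1-\theta/\pi}$ lies strictly between $1$ and $2$.*
3. *For $T\ge2L/\pi$, $t^\star=\widetilde\Theta(T/\varepsilon^2)$.*

For example, $\gamma\approx1.41$ at $\lambda=0.1$, and $\gamma\approx1.73$ at $\lambda=0.3$.

## III. Algorithm overview

Let $|\Phi\rangle$ be maximally entangled. Following [4], we use the states
$$
|\phi_\pm\rangle=2^{-1/2}\big((I\pm P)\otimes I\big)|\Phi\rangle,
$$
whose energies are $\pm\alpha_P$. It suffices to estimate both energies up to a common offset. The protocol has three steps.

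1. Use a reference register to obtain controlled evolution under $A=H+cI$, where $c$ is small.
2. For $\phi=\phi_\pm$, estimate $\operatorname{Re}\langle\phi|h(A)|\phi\rangle$ by accumulating a phase coherently.
3. Estimate $\operatorname{Re}\langle\phi|f(A)|\phi\rangle$ by Hadamard tests, and add the two estimates.

A Hadamard test depends only on the difference of two durations, so $f$ may contain any frequencies. The frequencies of $h$ must be at least $T$.

**Lemma 1 (Splitting the energy).** *Let $T\ge1/L$ and $t_*=L^3$. There are sums*
$$
h(E)=\sum_kc_ke^{iEt_k},\qquad f(E)=\sum_kd_ke^{iEs_k}
$$
*with $\mathcal O(L^3)$ terms, $T\le t_k\le t_*$ and $|s_k|\le t_*$, such that*
$$
\sum_k|c_k|\lesssim e^{\Lambda-L},\qquad\sum_k|d_k|\lesssim e^{\Lambda/2-L},
$$
*and $|E-h(E)-f(E)|\le\varepsilon/10$ for $|E|\le1+1/L$. If $T\ge2L/\pi$, then $h=0$.*

The proof is in Appendix C. Step 2 will use about $\sum|c_k|/\varepsilon$ queries and step 3 about $(\sum|d_k|/\varepsilon)^2$. Both are $\lesssim e^\Lambda$.

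## IV. Phase accumulation from long-time queries

We first obtain controlled queries by the standard controlled-swap construction.

**Lemma 2 (Controlled access).** *After $\mathcal O(L^4)$ queries of duration at most $T+1$, the following holds with probability $0.99$. For any $t\ge T$, one query of duration $t$ implements controlled-$e^{iAt}$, where $A=H+cI$ and $c$ is fixed with $|c|\le1/L$.*

*Proof.* Keep one maximally mixed reference register throughout. We may regard it as a random eigenstate of $H$ and condition on that state, of energy $E_0$. Swap the target with the reference if the control qubit is $0$, make the query, and swap back. The reference is unchanged. Up to a global phase, the operation is controlled-$e^{i(H-E_0)t}$.

Apply a Hadamard test to a maximally mixed target, with durations $T+s$ and $T$ on the two branches. It estimates
$$
2^{-n}\operatorname{Tr}\sin\big((H-E_0)s\big)=-sE_0+\mathcal O(s^3).
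$$
With $s=1/L$, $\mathcal O(L^4)$ repetitions give an estimate $\widetilde E_0$ within $1/L$ of $E_0$. From then on, apply the phase $e^{i\widetilde E_0t}$ to the control, so that $c=\widetilde E_0-E_0$. ∎

The next lemma replaces amplitude estimation. Its signal is linear in $\beta$, while its error is quadratic in $\beta$ and in the anti-Hermitian part of $B$.

**Lemma 3 (One round).** *Let $B=\sum_{k=1}^Kb_ke^{iAt_k}$, where $\sum|b_k|\le1$ and $t_k\in\{0\}\cup[T,t_*]$. Let $\phi$ be a known state, and put $\beta=\langle\phi|B|\phi\rangle$ and $B_I=(B-B^\dagger)/2i$. Using fresh registers and $\mathcal O(K)$ controlled evolutions with durations in $[T,T+t_*]$, one can multiply the off-diagonal entry of a memory qubit by a number $w$ with $|w|\le1$ and*
$$
\Big|w-1+\frac i2\operatorname{Re}\beta\Big|\le|\beta|^2+\|B_I\|^2.\tag{2}
$$

*Proof.* Adding two cancelling terms of duration zero, assume $\sum|b_k|=1$. The linear-combination construction [5] gives a unitary $W$ with $\langle0|W|0\rangle=B$. It consists of $\sum_k|k\rangle\langle k|\otimes e^{iAt_k}$ between two known ancilla unitaries. Add an ancilla level $|*\rangle$ on which $W$ is the identity, and put $|+\rangle=(|*\rangle+|0\rangle)/\sqrt2$. Then
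$$
W|+\rangle=\tfrac1{\sqrt2}\big(|*\rangle+|0\rangle B+W_\perp\big),\qquad W_\perp^\dagger W_\perp=I-B^\dagger B,
$$
where $W_\perp$ has no component along $|*\rangle$ or $|0\rangle$.

Put $t_0=T+t_*$. We cannot apply $W^\dagger$, but we can apply the *delayed inverse* $e^{iAt_0}W^\dagger$, because its durations $t_0-t_k$ are at least $T$. We now describe two circuits.

*Signal circuit.* Apply $W$ to $|+\rangle\phi$. Controlled on the system being orthogonal to $\phi$, apply the ancilla gate $|0\rangle\mapsto i|*\rangle$, $|*\rangle\mapsto i|0\rangle$. This changes $|0\rangle B\phi$ into $\beta|0\rangle\phi+i|*\rangle(B-\beta)\phi$ and fixes the other two terms. The result is
$$
\chi=F\phi+\beta\xi,\qquad F=\frac{|*\rangle(I+iB)+W_\perp}{\sqrt2},\qquad\xi=\frac{|0\rangle-i|*\rangle}{\sqrt2}\,\phi .
$$
Direct calculation gives
$$
F^\dagger F=I-B_I,\qquad F^\dagger\xi=-\tfrac12(i+B^\dagger)\phi .
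$$
Finish by applying $e^{iAt_0}$ and appending a flag qubit in state $0$.

*Reference circuit.* We have $F=YW|+\rangle$ for the ancilla operator $Y=I-|0\rangle\langle0|+i|*\rangle\langle0|$, which has norm $\sqrt2$. Let $\widehat Y$ be a unitary on the ancilla and flag whose flag-$0$ block is $Y/2$, and put $V=\widehat YW$. Let $\Pi_{\rm out}$ project onto flag $0$, and let $\Pi_{\rm in}$ project onto flag $0$ and ancilla $|+\rangle$.

As in oblivious amplitude amplification [6], define
$$
\chi_{\rm ref}=-V(2\Pi_{\rm in}-I)V^\dagger(2\Pi_{\rm out}-I)V\,|0\rangle_{\rm flag}|+\rangle\phi .
$$
The block of $V$ from $\Pi_{\rm in}$ to $\Pi_{\rm out}$ is $F/2$. Expanding the product shows that the flag-$0$ component of $\chi_{\rm ref}$ is
$$
\tfrac12F(3-F^\dagger F)\phi=F(I+B_I/2)\phi .
$$
Every gate in this circuit commutes with $A$. Using the delayed inverse in place of $W^\dagger$ therefore prepares exactly $e^{iAt_0}\chi_{\rm ref}$.

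*Interference.* Run the signal circuit if the memory qubit is $1$ and the reference circuit if it is $0$. Then discard the fresh registers. The common delay cancels in the overlap, so the off-diagonal entry is multiplied by
$$
w=\langle\chi_{\rm ref}|\chi\rangle=1-\frac{\langle B_I\rangle}2-\frac{i\beta}2-\frac{\langle B_I^2\rangle+|\beta|^2}2-\frac\beta4\big\langle B_I(i+B^\dagger)\big\rangle,
$$
with expectations taken in $\phi$. Since $\langle B_I\rangle=\operatorname{Im}\beta$, the two linear terms sum to $-\frac i2\operatorname{Re}\beta$. The remaining terms obey (2), because $\|B\|\le1$. ∎

## V. Full protocol and complexity

*Proof of Theorem 1.* If $T<1/L$, use the protocol for $T=1/L$. By Lemma 6 this changes $\Lambda$ by $\mathcal O(1)$. So assume $T\ge1/L$, and take $h,f,A$ from Lemmas 1 and 2. For a large absolute constant $C_0$, put
$$
\delta=\max\Big\{\varepsilon,\sum_k|d_k|\Big\},\qquad M=\max\Big\{\sum_k|c_k|,\ C_0\Big(1+\delta+\frac{\delta^2}\varepsilon\Big)\Big\}.
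$$
Then $\delta\lesssim e^{\Lambda/2-L}$ and $M\lesssim e^{\Lambda-L}$. Moreover $\|h(A)-A\|\le2\delta$, so the anti-Hermitian part of $h(A)$ has norm at most $2\delta$. Fix $\phi\in\{\phi_+,\phi_-\}$.

**Coherent part.** Let $\mu=\operatorname{Re}\langle\phi|h(A)|\phi\rangle$ and $\varepsilon_j=2^{-j}(2+2\delta)$. Starting from $\mu_0=0$, we maintain an estimate with $|\mu-\mu_j|\le\varepsilon_j$. We clip it to $[-\varepsilon_0,\varepsilon_0]$, an interval that contains $\mu$.

While $\varepsilon_j>\varepsilon/4$, apply Lemma 3 with $B=(h(A)-\mu_j)/2M$. This gives
$$
w=\exp\Big(-i\frac{\mu-\mu_j}{4M}\Big)+\mathcal O\Big(\frac{\varepsilon_j^2+\delta^2}{M^2}\Big).
$$
Perform $N_j=\lceil M/\varepsilon_j\rceil$ rounds on one memory qubit. Put $\vartheta=N_j(\mu-\mu_j)/4M$, so that $|\vartheta|\le1/2$. Then
$$
w^{N_j}=e^{-i\vartheta}+\mathcal O\Big(\frac{\varepsilon_j}M+\frac{\delta^2}{M\varepsilon_j}\Big)=e^{-i\vartheta}+\mathcal O(1/C_0).
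$$
Start the memory qubit in an equal superposition and measure it in the Pauli-$Y$ basis. Repeating this $\mathcal O(\ln L)$ times determines $\vartheta$ within $1/8$, and hence $\mu$ within $\varepsilon_j/2$.

There are $\mathcal O(L)$ stages, so their total failure probability can be kept below $0.01$. They use $\lesssim M/\varepsilon$ queries and end with error at most $\varepsilon/4$.

**Sampled part.** Draw $k$ with probability proportional to $|d_k|$. Perform a Hadamard test with durations $t_0+s_k$ and $t_0$, both at least $T$, and with the phase of $d_k$. The outcome multiplied by $\sum|d_k|$ is bounded by $\delta$ and has mean $\operatorname{Re}\langle\phi|f(A)|\phi\rangle$. Thus $\mathcal O(\delta^2/\varepsilon^2)$ samples give error $\varepsilon/4$ with probability $0.99$.

**Total complexity.** The sum of the two estimates is within $\varepsilon/4+\varepsilon/4+\varepsilon/10$ of $\langle\phi_\pm|A|\phi_\pm\rangle=c\pm\alpha_P$. Half the difference of the results for $\phi_+$ and $\phi_-$ therefore solves Problem 1, with probability at least $0.95$. There are $\lesssim M/\varepsilon+\delta^2/\varepsilon^2\lesssim e^\Lambda$ queries, each of duration at most $T+2L^3$. ∎

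## VI. The matching lower bound

After a Clifford change of basis, $P=Z_1$. Let $\sigma_x=\pm1$ be its eigenvalue on the basis state $|x\rangle$, and let $q$ be the uniform probability measure on $[-1,1]$.

For a continuously differentiable $G:[-1,1]\to\mathbb C$ with $G(\pm1)=0$, put $s=\overline{G'}$ and
$$
\varphi_\pm=\frac{1\pm s}{\sqrt{1+\|s\|^2}}\in L^2(q).\tag{3}
$$
These are unit vectors, because $\int s\,dq=0$. The *ensemble* $\pm$ is the random matrix $D=\sum_xE_x|x\rangle\langle x|$ whose entries are independent, with $E_x$ drawn from $|\varphi_{\pm\sigma_x}|^2dq$.

Let $\Gamma$ be the two-piece contour
$$
|\operatorname{Re}z|\ge1,\qquad\operatorname{Im}z=\min\{|\operatorname{Re}z|-1,\,1\}/L,
$$
oriented from left to right. Call $G$ *$T$-admissible* if it extends analytically to the upper half-plane, with $G$ and $G'$ continuous on the closure, and both $e^{iTz}G(z)$ and $e^{iTz}G'(z)$ are $\mathcal O(|z|^{-2})$ at infinity.

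**Lemma 4 (Indistinguishability).** *Let $G$ be $T$-admissible with $\rho:=\max_{[-1,1]}|G'|\le1/4$, and put*
$$
\kappa=\rho^2+\int_\Gamma\frac{|G'(z)|}{1-e^{-2T\operatorname{Im}z}}\,|dz| .
$$
*For any protocol making at most $Q$ queries of duration at least $T$, the output distributions on the two ensembles have total variation distance $\mathcal O(\sqrt{Q\kappa})$.*

**Lemma 5 (Hard distributions).** *Let $1/L\le T\le2L/\pi$ and $T_1=(1-1/L)T$. There is a $G$ satisfying the hypotheses of Lemma 4 at minimum time $T_1$, with $\kappa\lesssim e^{-\Lambda}$. The distributions $|\varphi_\pm|^2dq$ have means $\mp\mu_*$, where $\mu_*\ge4\varepsilon$.*

These lemmas are proved in Appendices D and E.

*Proof of Theorem 2.* Take the smallest $n$ with $2^n\ge200/\varepsilon^2$. Any further qubits are left idle.

First let $1/L\le T\le2L/\pi$, and draw $D$ from one of the ensembles of Lemma 5. The averages $\bar E=2^{-n}\sum E_x$ and $2^{-n}\sum\sigma_xE_x$ have means $0$ and $\mp\mu_*$, and variances at most $2^{-n}$. By Chebyshev's inequality, both are within $\varepsilon$ of their means with probability $0.99$. On this event,
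$$
H=(1-1/L)(D-\bar EI)
$$
is traceless, has norm at most one, and has $|\alpha_P|>\varepsilon$. The sign of $\alpha_P$ identifies the ensemble. Since $H$ is diagonal, it consists of $\mathcal O(\varepsilon^{-2})$ commuting Pauli terms.

Up to a global phase, an allowed query to $H$ is a query to $D$ of duration at least $T_1$. A protocol for Problem 1 that makes at most $Q$ queries therefore identifies the ensemble with probability at least $0.66$. Lemmas 4 and 5 force $Q\gtrsim e^\Lambda$. Hence $t_{\rm tot}\gtrsim Te^\Lambda\gtrsim(1+T)e^\Lambda$.

If $T>2L/\pi$, the protocol is also valid at minimum time $2L/\pi$, where $\Lambda$ has the same value $2L$. It therefore makes $\gtrsim e^\Lambda$ queries, each lasting at least $T$.

If $T<1/L$, then $e^\Lambda=\mathcal O(1/\varepsilon)$. The purified final states for $H=\pm2\varepsilon P$ differ by $\mathcal O(\varepsilon t_{\rm tot})$, which gives the usual bound $t_{\rm tot}=\Omega(1/\varepsilon)$. ∎

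## VII. Discussion

For a fixed number of terms, a minimum evolution time changes only the prefactor of $1/\varepsilon$ [1]. For general Hamiltonians it changes the dependence on $\varepsilon$ itself, even when one coefficient is wanted. These statements are consistent, because our hard instances may have of order $\varepsilon^{-2}$ terms. We have not determined the cost of one coefficient at intermediate sparsity.

Theorem 2 also applies to protocols confined to a time grid of spacing $T$. In particular, no constant step size can give the $\widetilde{\mathcal O}(1/\varepsilon)$ single-coefficient guarantee of [4]. This obstruction differs from aliasing on a coarse grid [7], since it persists when all real durations above $T$ are available.

Our algorithm uses ancillas, multi-qubit gates and accurately set durations. We have not optimized its logarithmic factors or the classical computation of $h$ and $f$, which depends only on $T$ and $\varepsilon$. It is open whether single-qubit control can attain the same tradeoff.

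## Appendix A: Related work

**Learning under timing constraints.** Bakshi, Liu, Moitra and Tang [8] reached the Heisenberg limit for local Hamiltonians with a time step independent of $\varepsilon$. Shin, Lee and Oh [1] allowed an arbitrary minimum time and asked for the optimal tradeoff in learning a whole sparse Hamiltonian. Learning from a single long evolution time is studied in [9].

The closest algorithm is that of Shin and Tong [4, Theorem 6]. It estimates one coefficient of an arbitrary traceless $H$ with $\|H\|\le1$, in total time $\widetilde{\mathcal O}(1/\varepsilon)$ and at a step size within polylogarithmic factors of one. It extrapolates isolated eigenphases to zero step size. Our new upper bounds concern larger minimum times. Zhou and Gong [7] allow constant steps at the standard quantum limit.

**Lower bounds.** The bound $\Omega(T/\varepsilon)$ is deduced in [1] from the control lower bound of [10]. Tang and Wright [11] proved that amplitude estimation without inverses needs $\Omega(\varepsilon^{-2})$ queries in large dimension. The same scaling was proved for Hamiltonian certification and locality testing under forward evolution [12, 13].

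We take from [11, 12] the use of purified random diagonal ensembles, and from [11] the idea of comparing them after a change of basis on the purifying registers. Their bounds do not cover Problem 1. The first concerns one fixed unitary. The second allows arbitrarily short queries, for which Problem 1 costs only $\mathcal O(1/\varepsilon)$. Our Lemma 7 is in the spirit of the faulty-oracle and bomb-query bounds [14, 15].

**Analytic tools.** Kale and Kallaugher [16] block-encode an unknown Hamiltonian through a linear combination of its evolutions. The weight used in Appendix C is a quenching function of the kind used in Carleman's formula [17]. Sharp estimates for related continuation problems appear in [18]. The integral in Appendix E is a classical representation of the regular Coulomb wave function [19], and we derive the facts about it that we need.

## Appendix B: Preliminaries

Put
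$$
\eta=\frac\Lambda{2\pi},\qquad S(t)=\min_{0<\theta\le\pi/2}(t\cot\theta+2\eta\theta)\quad(t>0).
$$

**Lemma 6 (The exponent).**

1. *$\Lambda$ is nondecreasing in $T$, and $L<\Lambda\le2L$. Equality holds exactly when $T\ge2L/\pi$.*
2. *$S(T)=\Lambda-L$. For $t\le2\eta$, the minimizer satisfies $\sin^2\theta=t/2\eta$, and $S(t)=\int_0^t\sqrt{2\eta/u-1}\,du$.*
3. *If $T\le2L/\pi$, then $T\le2\eta$ and $\Lambda-L=\Theta(\sqrt{TL})$. More precisely, $\Lambda-L=2\sqrt{TL/\pi}+\mathcal O(T)$.*

*Proof.* The ratio in (1) exceeds $L$, is nondecreasing in $T$, and equals $2L$ at $\theta=\pi/2$. Its derivative there has the sign of $2L/\pi-T$, so $\Lambda<2L$ when $T<2L/\pi$. When $T\ge2L/\pi$, the inequality $\cot\theta\ge\pi/2-\theta$ shows that the ratio is at least $2L$.

By (1), $T\cot\theta+2\eta\theta\ge\Lambda-L$, with equality at a minimizer. This gives $S(T)=\Lambda-L$. For $t\le2\eta$, differentiating in $\theta$ locates the minimizer. Then $S'(t)=\cot\theta=\sqrt{2\eta/t-1}$ and $S(0^+)=0$.

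If $T>2\eta$, the minimizer is $\pi/2$, so $\Lambda=2L$ and $T>2L/\pi$. Hence $T\le2L/\pi$ implies $T\le2\eta$. In that case, using $1-v\le\sqrt{1-v}\le1$ in the integral gives
$$
2\sqrt{T\Lambda/\pi}\,\Big(1-\frac T{6\eta}\Big)\le\Lambda-L\le2\sqrt{T\Lambda/\pi}.
$$
Thus $\Lambda-L=\Theta(\sqrt{TL})$. Substituting $\sqrt\Lambda=\sqrt L+\mathcal O(\sqrt T)$ gives the last claim. ∎

Both remaining constructions use the function
$$
g_r(z)=\Big(\frac{r+z}{r-z}\Big)^{i\eta},\qquad\operatorname{Im}z>0,
$$
with the principal branch. If $[-r,r]$ subtends the angle $2\theta$ at $z$, the fraction has argument $\pi-2\theta$. Therefore
$$
|g_r(z)|=e^{2\eta\theta-\Lambda/2}.\tag{4}
$$
In particular, $g_r$ and $1/g_r$ are bounded and analytic. On the real axis, $|g_r|=1$ inside $(-r,r)$ and $|g_r|=e^{-\Lambda/2}$ outside.

## Appendix C: Splitting the energy

*Proof of Lemma 1.* Put $r=1+2/L$ and $X(E)=E\,\mathbf 1_{[-r,r]}(E)$. Say that a function in $L^2(\mathbb R)$ has frequencies at least $a$ if it has the form $\int_a^\infty c(t)e^{iEt}dt$.

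**Step 1: an exact splitting.** We construct $h_0,f_0\in L^2(\mathbb R)$ with $h_0+f_0=X$ on $[-r,r]$, such that $h_0$ has frequencies at least $T$ and
$$
\|h_0\|_2\lesssim e^{\Lambda-L},\qquad\|f_0\|_2\lesssim e^{\Lambda/2-L}.\tag{5}
$$
If $T\ge2L/\pi$, take $h_0=0$ and $f_0=X$. Otherwise let $\omega(z)=e^{-iTz}g_r(z)$, and split $u=\omega X$ into its positive- and negative-frequency parts $u_+$ and $u_-$. We claim that
$$
\|u_-\|_2\lesssim e^{\Lambda/2-L}.\tag{6}
$$

Let $\theta$ be the smaller of $\pi/2-1/L$ and the minimizer for $S(T)$. Lemma 6 and $T\ge1/L$ give $\theta\ge1/L$ and $T\cot\theta+2\eta\theta\le\Lambda-L+1$. The points at which $[-r,r]$ subtends the angle $2\theta$ form the arc
$$
\zeta=\frac{ir(\cos2\theta+e^{i\psi})}{\sin2\theta},\qquad|\psi|\le\psi_0=\pi-2\theta .
$$
Its radius is $\mathcal O(L)$ and its height is $r\cot\theta$. By (4), on this arc
$$
|\omega(\zeta)|\le e^{rT\cot\theta+2\eta\theta-\Lambda/2}=\mathcal O(e^{\Lambda/2-L}).
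$$
Also $\operatorname{Im}\zeta\ge\cos\psi-\cos\psi_0=\Omega\big((\psi_0-|\psi|)/L\big)$, because $2/L\le\psi_0\le\pi-2/L$.

For $t<0$, move the integral $\hat u(t)=\int_{-r}^rE\,\omega(E)e^{-iEt}dE$ onto the arc. There $|e^{-i\zeta t}|=e^{-|t|\operatorname{Im}\zeta}$, so
$$
|\hat u(t)|\lesssim\frac{e^{\Lambda/2-L}}{1+|t|}.
$$
Plancherel's theorem now gives (6).

Define
$$
h_0=u_+/\omega=X-u_-/\omega,\qquad f_0=(u_-/\omega)\mathbf 1_{[-r,r]}.
$$
By the Paley–Wiener theorem, multiplication by the bounded analytic function $1/g_r$ preserves nonnegative frequencies. Hence $h_0$ has frequencies at least $T$. Finally, $|1/\omega|=1$ on $(-r,r)$ and $|1/\omega|=e^{\Lambda/2}$ outside, so (6) implies (5).

**Step 2: bounded durations.** Convolve $h_0$ and $f_0$ with the centered Gaussian density of standard deviation $L^{-2}$. This convolution preserves the function $E$. A point with $|E|\le1+1/L$ is at least $L$ standard deviations from the complement of $[-r,r]$. By Cauchy–Schwarz, the smoothed functions therefore sum to $E$ there, with error $\lesssim e^{L-L^2/2}$.

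The convolution multiplies Fourier transforms by $e^{-t^2/(2L^4)}$. It preserves their supports, and by Cauchy–Schwarz their $L^1$ norms now obey the bounds in (5). Discarding $|t|>L^3$ adds a uniform error $\lesssim e^{L-L^2/2}$.

**Step 3: few durations.** Each function now has the form $\int_{\mathcal T}c(t)e^{iEt}dt$, with $\mathcal T=[T,t_*]$ or $\mathcal T=[-t_*,t_*]$. Let $K=\lceil20t_*\rceil$. The moment vector $\big(\int c(t)t^kdt\big)_{0\le k<K}$ lies in $\|c\|_1$ times the convex hull of the compact set
$$
\{v\cdot(1,t,\dots,t^{K-1}):|v|=1,\ t\in\mathcal T\}\subset\mathbb C^K .
$$
By Carathéodory's theorem, a complex measure with at most $2K+1$ atoms in $\mathcal T$ has the same moments and total variation at most $\|c\|_1$. For $|E|\le2$, Taylor's theorem bounds the error of this replacement by
$$
2\|c\|_1(2t_*)^K/K!\le2\|c\|_1e^{-K}.
$$
For small $\varepsilon$, the errors of Steps 2 and 3 total less than $\varepsilon/10$. ∎

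## Appendix D: Indistinguishability of the ensembles

Defer all measurements. A protocol then alternates fixed unitaries with $Q$ applications of $\exp(i\,\mathbf t\otimes D)$. Here $\mathbf t$ is a self-adjoint operator on the workspace with spectrum in $\{0\}\cup[T,\infty)$. The value $0$ marks branches that have stopped. Put $\Pi_x=\mathbf 1[\mathbf t\ne0]\otimes|x\rangle\langle x|$.

Fix $x$ and real values of all energies other than $E_x$. Let $\psi_j(z)$ be the state just before query $j$ when $E_x=z$. This vector is defined for $\operatorname{Im}z\ge0$, is analytic in the interior, and has norm at most one. Every nonzero duration is at least $T$, so
$$
\psi_j(z)=\psi_j^\infty+e^{iTz}\,\widetilde\psi_j(z),\tag{7}
$$
with $\psi_j^\infty$ constant and $\widetilde\psi_j$ bounded and analytic. Indeed, each query has this form, and the form is preserved under products.

**Lemma 7 (Absorption).** *For real $E$ and $\operatorname{Im}z>0$,*
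$$
\sum_j\|\Pi_x\psi_j(z)\|^2\le\frac{16}{(1-e^{-2T\operatorname{Im}z})^2}\sum_j\|\Pi_x\psi_j(E)\|^2 .
$$

*Proof.* Put $a_j=\|\Pi_x\psi_j(z)\|$ and $b_j=\|\Pi_x\psi_j(E)\|$. Let $\psi(z)$ and $\psi(E)$ be the final states.

In the run at $z$, query $j$ reduces the squared norm by at least $(1-e^{-2T\operatorname{Im}z})a_j^2$. The queries of the two runs differ only on the range of $\Pi_x$, so query $j$ changes their overlap by at most $2a_jb_j$. Using $\|\psi(z)-\psi(E)\|^2\ge0$ for the middle inequality,
$$
(1-e^{-2T\operatorname{Im}z})\sum_ja_j^2\le1-\|\psi(z)\|^2\le2-2\operatorname{Re}\langle\psi(E)|\psi(z)\rangle\le4\sum_ja_jb_j .
$$
Cauchy–Schwarz completes the proof. ∎

*Proof of Lemma 4.*

**Step 1: a progress measure.** Purify each energy in a register $L^2(q)$. If $\psi(\mathbf E)$ is the current state of the protocol on input $\mathbf E=(E_x)_x$, the purified states are
$$
\Psi^\pm(\mathbf E)=\psi(\mathbf E)\prod_x\varphi_{\pm\sigma_x}(E_x).
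$$
Let $R$ be the rotation of $\operatorname{span}\{1,s\}$ that takes $\varphi_-$ to $\varphi_+$, extended by the identity. Its angle is $2\arctan\|s\|$, so in operator norm
$$
R^{\pm1}=I\pm\frac2{1+\|s\|^2}\big(|s\rangle\langle1|-|1\rangle\langle s|\big)+\mathcal O(\rho^2).\tag{8}
$$
Let $R_x$ be $R^{\sigma_x}$ acting on register $x$, and put $\mathbf R=\bigotimes_xR_x$. Define
$$
\Delta=\langle\Psi^+|\mathbf R|\Psi^-\rangle .
$$
Initially $\Delta=1$, and only queries change it. Since $\mathbf R$ acts only on the purifying registers, the final value of $\sqrt{2|1-\Delta|}$ bounds the total variation distance. It suffices to show that $|1-\Delta|=\mathcal O(Q\kappa)$.

**Step 2: the change in one query.** On the range of $\Pi_x$, a query acts as $e^{i\mathbf tE_x}$, which commutes with $R_y$ for $y\ne x$. The change in $\Delta$ therefore equals the change in
$$
\sum_x\Big\langle\Pi_x\Psi^+\Big|(R_x-I)\otimes\bigotimes_{y\ne x}R_y\Big|\Pi_x\Psi^-\Big\rangle .
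$$
By (8) and Cauchy–Schwarz, this sum has modulus at most $2\nu^++2\nu^-+\mathcal O(\rho^2)$, where
$$
(\nu^\pm)^2=\sum_x\big\|\langle s|_x\,\Pi_x\Psi^\pm\big\|^2 .
$$
Fix a sign, and let $\nu_j$ be the value just before query $j$. We will prove
$$
\Big(\sum_j\nu_j^2\Big)^{1/2}=\mathcal O(\kappa\sqrt Q),\tag{9}
$$
and the same bound for the values just after the queries. Summing over queries and applying Cauchy–Schwarz then gives $|1-\Delta|=\mathcal O(Q\kappa)$.

**Step 3: shifting the contour.** Define a vector $\mathbf v(z)$ with one component for each pair $(x,j)$. That component is
$$
\Pi_x\psi_j\big|_{E_x=z}\ \prod_{y\ne x}\varphi_{\pm\sigma_y}(E_y),
$$
regarded as a square-integrable function of the other energies. By (3) and $\bar s=G'$,
$$
\Big(\sum_j\nu_j^2\Big)^{1/2}\le\Big\|\int G'\,\mathbf v\,dq\Big\|+\rho^2\int\|\mathbf v\|\,dq .\tag{10}
$$
Since $\rho\le1/4$, we have $|\varphi_\pm|^2\ge1/2$. Consequently
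$$
\int\|\mathbf v\|^2dq\le2\sum_{x,j}\|\Pi_x\Psi^\pm_j\|^2\le2Q,
$$
and the second term of (10) is $\mathcal O(\rho^2\sqrt Q)$. Averaging Lemma 7 over $E$ and the other energies, and summing over $x$, also gives
$$
\|\mathbf v(z)\|\le\frac{4\sqrt{2Q}}{1-e^{-2T\operatorname{Im}z}}.\tag{11}
$$

For the first term of (10), we use
$$
\int_{-1}^1G'(E)\mathbf v(E)\,dE=-\int_\Gamma G'(z)\mathbf v(z)\,dz .
$$
To verify this, decompose $\mathbf v$ as in (7). The constant part contributes zero to both sides, because $G$ vanishes at $\pm1$ and at the infinite ends of $\Gamma$. For the other part, close the contour $\Gamma\cup[-1,1]$ in the upper half-plane. The large arc contributes nothing in the limit, since $e^{iTz}G'(z)=\mathcal O(|z|^{-2})$.

By (11), the first term of (10) is therefore $\mathcal O(\kappa\sqrt Q)$. This proves (9).

The states just after the queries also have the form (7). Each query is a contraction commuting with $\Pi_x$, so all the norm bounds above hold for them as well. ∎

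## Appendix E: The hard distributions

Assume $1/L\le T\le2L/\pi$. Put
$$
g(z)=(1-z^2)^2g_1(z),\qquad J(t)=\int_{-1}^1g(E)e^{-iEt}\,dE .
$$
Then $(1-z^2)g'=(2i\eta-4z)g$. Since $g(-E)=\overline{g(E)}$, the function $J$ is real.

**Lemma 8 (Tunnelling bound).** *$J$ is positive and nondecreasing on $[0,2\eta]$. For $1/(2L)\le t\le2\eta$,*
$$
J(t)\gtrsim e^{S(t)-\Lambda/2}.
$$

*Proof.* Euler's beta integral gives
$$
J(0)=\frac4{15}(4+\eta^2)(1+\eta^2)\frac{\pi\eta}{\sinh\pi\eta}\ge e^{-\pi\eta}=e^{-\Lambda/2}.
$$
The derivative of $(1-E^2)g(E)e^{-iEt}$ integrates to zero over $[-1,1]$. This yields
$$
tJ''+6J'+(t-2\eta)J=0,
$$
or equivalently $(t^6J')'=t^5(2\eta-t)J$. On $[0,2\eta]$, the derivative $J'$ is thus nonnegative as long as $J$ is positive. Hence $J$ stays positive and nondecreasing there.

Let $y=3/t+J'/J$ be the logarithmic derivative of $t^3J$. The differential equation becomes
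$$
y'=(S')^2+6/t^2-y^2,\qquad S'(t)=\sqrt{2\eta/t-1}.
$$
Near zero, $y\ge3/t>S'$. At a first point of equality in $(0,2\eta)$ we would have $y'>0>S''$. This is impossible when $y-S'$ reaches zero from above. So $y\ge S'$ throughout.

Integrating from $t_1=1/(2L)$ gives
$$
t^3J(t)\ge t_1^3J(0)\,e^{S(t)-S(t_1)}.
$$
Finally, $t\le L$ and $S(t_1)\le2\sqrt{2\eta t_1}=\mathcal O(1)$. ∎

*Proof of Lemma 5.* We average over a narrow range of times to make $G$ decay. Let $b=T/(6L)$. Let $\tau$ be $T_1$ minus the sum of six independent uniform variables on $[0,b]$, so that $(1-2/L)T\le\tau\le T_1$. Define
$$
G(z)=a\,g(z)\,\mathbb E\,e^{-iz\tau}=a\,g(z)\,e^{-iT_1z}\Big(\frac{e^{ibz}-1}{ibz}\Big)^6,\qquad a=L^{C_1}e^{-\Lambda/2}.
$$
The absolute constant $C_1$ is chosen below.

**The means.** We have $G(\pm1)=0$ and $G(-E)=\overline{G(E)}$, so $|s|$ is even. Integration by parts in (3) shows that $|\varphi_\pm|^2dq$ has mean $\mp\mu_*$, where
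$$
\mu_*=\frac{\int_{-1}^1G(E)\,dE}{1+\|s\|^2}=\frac{a\,\mathbb EJ(\tau)}{1+\|s\|^2}.
$$
The function $S$ is concave, with $S(0^+)=0$ and $S(T)=\Lambda-L\le L$. Hence
$$
S(\tau)\ge(1-2/L)S(T)\ge\Lambda-L-2 .
$$
Since $1/(2L)\le\tau\le2\eta$, Lemma 8 gives $\mathbb EJ(\tau)\gtrsim e^{\Lambda/2-L}$. Choose $C_1$ so that $a\,\mathbb EJ(\tau)\ge8\varepsilon$. Then $\mu_*\ge4\varepsilon$ provided that $\rho\le1/4$, which we check next.

**The size of $\kappa$.** We have $1/(6L^2)\le b\le1$ and $\eta,T\le L$. Differentiating $G$ therefore gives, in the closed upper half-plane,
$$
|G(z)|+|G'(z)|\lesssim a\,\frac{|1-z^2|}{(1+|z|)^4}\,|g_1(z)|\,e^{T_1\operatorname{Im}z}.\tag{12}
$$
Thus $G$ is $T_1$-admissible. Also $\rho\lesssim e^{-\Lambda/2}\le\sqrt\varepsilon$, so $\rho\le1/4$ for small $\varepsilon$.

On $\Gamma$, we have $\operatorname{Im}z\le1/L$, and the interval $[-1,1]$ subtends an angle of at most $1/L$. By (4),
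$$
|g_1(z)|\,e^{T_1\operatorname{Im}z}=\mathcal O(e^{-\Lambda/2}).
$$
Moreover, on $\Gamma$,
$$
\frac{|1-z^2|}{1-e^{-2T_1\operatorname{Im}z}}\lesssim\frac{|1-z^2|}{\operatorname{Im}z}\lesssim(1+|z|)^2 .
$$
Inserting these estimates into (12) gives
$$
\kappa\lesssim e^{-\Lambda}+a\,e^{-\Lambda/2}\int_\Gamma\frac{|dz|}{(1+|z|)^2}\lesssim e^{-\Lambda}.
$$
∎
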